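# Unsettled Whatever the Rule: Fair Coins, Foregone Revisions, and Atomless Imprecise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Meng showed that the generalized Bayes rule, Dempster's rule and the Geometric rule can each produce dilation, contraction or sure loss. We ask whether any other rule does better. Our models are sets of probabilities dominated by an atomless measure, and a rule is any assignment of coherent posterior lower probabilities to the non-null events. First, a model that gives some event the precise probability 1/2 admits a continuous rule free of the three phenomena if and only if the whole model is precise. This covers all finite families of atomless priors, and all dominated i.i.d. models with at least two continuous real observations. Second, we drop continuity and forbid more: no finite partition may move a lower probability in a direction known in advance. For weakly compact models whose members share their null sets, we characterize all model–rule pairs with this property. At each probability level, the rule must agree with the generalized Bayes rule of a density ratio class. Branching processes give imprecise examples, but a single precise probability strictly between 0 and 1 forces such a model to be precise.

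## 1. Surely some other rule will do...

A Bayesian never knows beforehand which way her probability will move. Since
$$P(A)=P(A\mid B)P(B)+P(A\mid B^c)P(B^c),$$
a rise after one answer is paid for by a fall after the other. Probability intervals carry no such guarantee. Whatever the answer, they may widen (*dilation*), narrow (*contraction*), or land wholly on one side of where they began (*sure loss*). Gong and Meng (2021) compared three standard rules, found none of them safe, and stressed the judgment needed to choose among them.

There are far more than three rules. If the fault lies with the rule, we should keep looking. If it lies with the model, we should learn to recognize the models for which looking is pointless.

### 1.1 Is the rule to blame, or the model?

**Example 1** (*Repeated measurements*; Section 3.2). Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. $N(\theta,1)$, with $\theta\in[0,1]$ otherwise unknown. We will be told the answer to a yes-or-no question about the sample. Can we adopt an updating policy that is safe for every question?

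**Example 2** (*A panel of experts*; Section 3.2). Finitely many experts each supply a density. We retain all of them, and are prepared to reweight, dismiss or overrule the experts once evidence arrives. Is that freedom enough?

**Example 3** (*A list of suspects*; Section 5.3). A randomly drawn suspect names a random number of further suspects, who do the same in turn. Our belief in $A$ is the chance that everyone on the final list belongs to $A$.

No continuous rule is safe in the first two examples, unless the experts agree. The third has a safe continuous rule when the branching is uniformly subcritical.

### 1.2 What is new, and what came before?

There are two main results. Theorem 3.2 uses Gong and Meng's definitions. It says that for a dominated atomless model containing a fair coin, avoiding the three phenomena by a continuous rule characterizes precise probability. Theorem 4.1 needs neither a coin nor continuity of the rule. For regular models (Definition 2.1), it describes all model–rule pairs under which no revision has a foregone direction.

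The closest predecessor is Seidenfeld and Wasserman (1993). Working with the generalized Bayes rule, they singled out the density ratio classes of DeRobertis and Hartigan (1981) as the dilation-immune symmetric neighborhoods of a uniform distribution. Caprio and Seidenfeld (2023) studied contraction under several particular procedures. Here the rule is unknown, and neither rule nor model is assumed symmetric.

Section 3 builds on a familiar device: report whether an ambiguous event agrees with a coin (Walley, 1991; Gelman, 2006; White, 2010). A rule can evade that puzzle by treating the two reports differently. We close this exit with the Borsuk–Ulam theorem, applied to a sphere of events in the spirit of Hobby and Rice (1965).

The requirement of Section 4 is an events-only form of sequential consistency for risk measures (Weber, 2006; Roorda and Schumacher, 2007). See also Kadane, Schervish and Seidenfeld (1996) and Gul and Pesendorfer (2021). Weber's characterization assumes that a reference probability is given and that only distributions under it matter. Grant, Kajii and Polak (2000) obtained implicit additive representations by postulating decomposable preferences over acts. We derive both the decomposability and the underlying measures from the mere existence of a rule.

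Section 2 fixes notation, Sections 3 and 4 prove the main theorems, and Section 5 draws consequences. Section 6 records what remains open.

## 2. Atomless models and their updating rules

### 2.1 Models

A *model* is a nonempty set $\Pi$ of probability measures on $(\Omega,\mathscr F)$, all absolutely continuous with respect to an atomless probability $\lambda$. Write
$$\underline P(A)=\inf_{P\in\Pi}P(A),\qquad \overline P(A)=1-\underline P(A^c),\qquad I(A)=[\underline P(A),\overline P(A)].$$
By the Halmos–Savage theorem, we may choose $\lambda$ so that $\lambda(A)>0$ exactly when $\overline P(A)>0$. Events differing by a null set are identified, and the distance between events is $\lambda(A\triangle A')$. The model is *precise* if $\Pi$ is a singleton. A *fair coin* is an event $H$ with $I(H)=\{1/2\}$.

**Definition 2.1** (*Regular model*). A model is *regular* if $\overline P(A)\to0$ as $\lambda(A)\to0$, and $\underline P(A)>0$ whenever $\lambda(A)>0$.

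Every model that is weakly compact in $L^1(\lambda)$ and whose members share their null sets is regular. In a regular model $\underline P$ is continuous and strictly increasing, because for disjoint $A,E$,
$$\underline P(A)+\underline P(E)\le\underline P(A\cup E)\le\underline P(A)+\overline P(E).$$

We use atomlessness in two ways. First, a *chain* of $B$ is an increasing family of events running from $\emptyset$ to $B$, parametrized by $\lambda$-measure. Some chain passes through any given subset of $B$. Second, by Lyapunov's theorem, given finitely many finite measures dominated by $\lambda$ and $s\in[0,1]$, every event has a subset carrying the fraction $s$ of each measure.

**Lemma 2.1.** *Let $\mu,\nu$ be finite measures equivalent to $\lambda$ on $B$, and let $A\subset B$ with $A$ and $B\setminus A$ non-null. Suppose $\mu(A')=\mu(A)$ implies $\nu(A')=\nu(A)$ for all $A'\subset B$ near $A$. Then $\nu$ is proportional to $\mu$ on $B$.*

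*Proof.* Otherwise there are a number $a$ and non-null sets $E\subset A$, $F\subset B\setminus A$, with $d\nu/d\mu<a$ on one and $d\nu/d\mu>a$ on the other. Shrink them to the same small $\mu$-measure. Exchanging $E$ for $F$ then changes $\nu$ but not $\mu$. ∎

### 2.2 Rules and their anomalies

**Definition 2.2** (*Updating rule*). A *rule* $\bullet$ assigns to each non-null $B$ a nonempty set of probabilities concentrated on $B$ and vanishing on null sets. Finite additivity suffices. The lower envelope is $\underline P_\bullet(\cdot\mid B)$, the corresponding intervals are $I_\bullet(\cdot\mid B)$, and $\underline P_\bullet(\cdot\mid\Omega)=\underline P$. The rule is *continuous* if $B\mapsto\underline P_\bullet(A\mid B)$ is continuous for each fixed $A$.

The posteriors need not be conditionals of members of $\Pi$. For a regular model whose lower probability is a Choquet capacity of order 2, the generalized Bayes, Dempster and Geometric rules are all continuous rules. They are given by
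$$\underline P_{\mathfrak B}(A\mid B)=\inf_{P\in\Pi}P(A\mid B),\quad 
\overline P_{\mathfrak D}(A\mid B)=\frac{\overline P(A\cap B)}{\overline P(B)},\quad 
\underline P_{\mathfrak G}(A\mid B)=\frac{\underline P(A\cap B)}{\underline P(B)}.$$

**Definition 2.3** (*The three phenomena*). Let $\mathcal B$ be a finite partition into non-null cells, and consider the intervals $I_\bullet(A\mid B)$, $B\in\mathcal B$. There is *dilation* if their intersection properly contains $I(A)$. There is *contraction* if their convex hull is properly contained in $I(A)$, and *sure loss* if that hull is disjoint from $I(A)$.

**Definition 2.4** (*Settled rule*). A rule is *settled on* $\mathcal B$ if, for every $A$,
$$\min_{B\in\mathcal B}\underline P_\bullet(A\mid B)\le\underline P(A)\le\max_{B\in\mathcal B}\underline P_\bullet(A\mid B).\tag{2.1}$$
It is *settled* if this holds on every finite partition into non-null cells.

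Definition 2.3 restates those of Gong and Meng. Each of the three phenomena violates (2.1) for $A$ or $A^c$. Settledness also excludes milder foregone revisions, such as an interval that always slides upward while overlapping its old position.

## 3. A fair coin unsettles every continuous rule

Regularity is not assumed in this section, except in the closing remark.

### 3.1 Symmetry need not be assumed

Fix a finite partition $\mathcal C$ and finitely many probabilities dominated by $\lambda$, including $\lambda$ itself. Repeated halving by Lyapunov's theorem produces a variable $T$ that is uniform on $[0,1]$ within each cell, under each of these probabilities. A suitable function $\xi$ of $T$ is then uniform on the unit sphere $S^2\subset\mathbb R^3$. For each $x\in S^2$, the projection $\langle x,\xi\rangle$ is uniform on $[-1,1]$.

Let $g_x:\Omega\to[-1,1]$ be constant on the cells of $\mathcal C$ and continuous in $x\in S^2$, with $g_{-x}=-g_x$. Put
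$$Y_x=\{\langle x,\xi\rangle<g_x\}.$$
Ties are null, so $x\mapsto Y_x$ is continuous. For each of the chosen probabilities $P$,
$$Y_{-x}=Y_x^c,\qquad P(Y_x)=\tfrac12\Big(1+\int g_x\,dP\Big).\tag{3.1}$$

**Lemma 3.1.** *Let the rule be continuous and let $H$ be a fair coin. Suppose no $Y_x$ equals $H$ or $H^c$, and let $B_x=(H\triangle Y_x)^c$. Then for some $x$ and some interval $J$,*
$$I_\bullet(H\mid B_x)=I_\bullet(H\mid B_x^c)=J,\qquad I_\bullet(Y_x\mid B_x)=J,\qquad I_\bullet(Y_x\mid B_x^c)=1-J.\tag{3.2}$$
*If $\{B_x,B_x^c\}$ produces none of the three phenomena, then $J=\{1/2\}$ and $Y_x$ is a fair coin.*

*Proof.* The two endpoints of $I_\bullet(H\mid B_x)$ define a continuous map $S^2\to\mathbb R^2$. By the Borsuk–Ulam theorem, it takes the same value at some pair $x,-x$. Now $B_{-x}=B_x^c$, and $Y_x$ coincides with $H$ on $B_x$ and with $H^c$ on $B_x^c$. This gives (3.2).

If $1/2\notin J$, there is sure loss in $H$. If $J$ properly contains $\{1/2\}$, then $H$ is dilated. Hence $J=\{1/2\}$. Both posterior intervals of $Y_x$ are then $\{1/2\}$, which means contraction or sure loss unless $I(Y_x)=\{1/2\}$. ∎

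### 3.2 Only precise models survive

**Theorem 3.2** (*Impossibility for continuous rules*). *Let a model contain a fair coin. It admits a continuous rule with no dilation, contraction or sure loss on two-cell partitions if and only if it is precise.*

*Proof.* Bayes' rule serves for a precise model. Conversely, suppose such a rule exists and the model is imprecise.

*Case 1: $\Pi$ contains three linearly independent measures $P_1,P_2,P_3$.* There are simple functions $f_1,f_2,f_3$ bounded by $1/3$, and $\epsilon>0$, with $\int f_j\,dP_i=\epsilon\delta_{ij}$. Take $g_x=\sum_jx_jf_j$. By (3.1), $P_i(Y_x)=(1+\epsilon x_i)/2$. So no $Y_x$ is a fair coin, contradicting Lemma 3.1.

*Case 2: $\Pi$ spans two dimensions.* Its closed convex hull is a segment, so $\underline P=\min(P,Q)$ with $P\ne Q$. We first show that certain coins must stay fair, and then use them to build a dilation.

Let $B$ and $B^c$ be non-null, and let $H$ halve both $P$ and $Q$ on each of them. Then $H$ and $Y=(H\triangle B)^c$ are fair coins. Choose simple $f_1,f_2$ bounded by $1/2$ whose integrals under $(P,Q)$ are $(\epsilon,0)$ and $(0,\epsilon)$. Take
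$$g_x=x_3(2\cdot1_Y-1)+(1-|x_3|)(x_1f_1+x_2f_2).$$
By (3.1), $Y_x$ is a fair coin only at the two poles. There it equals $Y$ or $Y^c$, and $B_x$ equals $B$ or $B^c$. Lemma 3.1 therefore gives $I_\bullet(H\mid B)=\{1/2\}$.

Let $R$ belong to the posterior set given $B$. Suppose disjoint $E,F\subset B$ have $P(E)=P(F)$ and $Q(E)=Q(F)$. Add to each the same half of $(E\cup F)^c$, chosen by halving $B\setminus(E\cup F)$ and $B^c$ separately. This produces two events of the kind just considered, so $R(E)=R(F)$. Consequently, if $T$ is uniform on $C\subset B$ under $P$ and $Q$, then
$$R(C\cap\{T<s\})=sR(C),\qquad 0\le s\le1.\tag{3.3}$$
This follows for rational $s$ by additivity, and for all $s$ by monotonicity.

Now choose $D$ with $P(D)\neq Q(D)$, and construct $\xi$ for the partition $\{D,D^c\}$. Apply Borsuk–Ulam to the intervals of $D$ given $\{\langle x,\xi\rangle<0\}$. We obtain an event $B$, of probability $1/2$ and independent of $D$ under both $P$ and $Q$, with
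$$I_\bullet(D\mid B)=I_\bullet(D\mid B^c)=J.$$
If $J$ is a point, $D$ suffers contraction or sure loss. Otherwise choose $a$ in the interior of $J$. Let $T$ be uniform on the four cells generated by $B$ and $D$, and put
$$g=(1_D-a)(1_B-1_{B^c}),\qquad A=\{T<(1+g)/2\}.$$
Then $P(A)=Q(A)=1/2$. By (3.3), a posterior $R$ gives $A$ probability $\tfrac12\pm\tfrac12(R(D)-a)$, with the plus sign on $B$ and the minus sign on $B^c$. Both posterior intervals contain $1/2$ in their interiors, so $A$ is dilated. ∎

**Example 2 cont.** By Lyapunov's theorem, finitely many atomless probabilities always share a fair coin. Any disagreement on the panel therefore defeats every continuous rule.

**Example 1 cont.** The event $\{X_1<X_2\}$ is a fair coin, as it is in every i.i.d. model of continuous real observations. So Theorem 3.2 applies.

The effect need not be small. Suppose a model with a fair coin has six members $P_{\pm1},P_{\pm2},P_{\pm3}$ and a partition into cells $D_j$ with $P_j(D_j)\ge1-\eta>1/2$. Set $g_x=\pm x_i/\max_k|x_k|$ on $D_{\pm i}$. Every $Y_x$ contains one cell and misses another, so $I(Y_x)\supset[\eta,1-\eta]$.

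By (3.2), every continuous rule now faces a choice. Either this interval contracts into $[1/4,3/4]$ on both answers, or an endpoint of the fair coin's interval moves by more than $1/4$ on both answers. In Example 1 we may let $\eta\to0$ as $n\to\infty$.

**Remark** (*Continuity is needed*). In a regular model, fix $P\in\Pi$ and an ultrafilter of non-null events. For $B\ne\Omega$, use the vacuous posterior if $B$ is in the ultrafilter, and $P(\cdot\mid B)$ otherwise. Each nontrivial finite partition has exactly one vacuous cell. Its interval includes 0 or 1, which prevents contraction. The precise cells prevent dilation, and the presence of $P(\cdot\mid B)$ in every posterior prevents sure loss. This escape depends on singling out one answer arbitrarily, and it motivates the stronger requirement studied next.

## 4. Settled updating: a characterization

### 4.1 A density ratio class at every level

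For measures $L\le U$, the density ratio class consists of the normalized measures lying between them. Its generalized Bayes lower probability is
$$\frac{L(A\cap B)}{L(A\cap B)+U(B\setminus A)}.$$
On a regular model, every settled rule is assembled from these expressions.

**Theorem 4.1** (*All settled pairs*). *A rule on a regular model is settled if and only if, for each $t\in(0,1)$, there are finite measures $L_t\le U_t$ dominated by $\lambda$ such that, for all $A$ and all non-null $B$,*
$$\underline P_\bullet(A\mid B)\ge t\iff(1-t)\,L_t(A\cap B)\ge t\,U_t(B\setminus A).\tag{4.1}$$
*Being settled on partitions with at most three cells already implies (4.1).*

The main work is to find the constraint on the model alone.

**Theorem 4.2** (*Flat contours*). *Suppose a regular model admits either*

*(a) a rule settled on all partitions with at most three cells, or*

*(b) a continuous rule settled on all two-cell partitions.*

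*Then for each $t\in(0,1)$ there are a probability $\mu_t$ equivalent to $\lambda$ and a number $c_t$ such that*
$$\operatorname{sign}\{\underline P(A)-t\}=\operatorname{sign}\{\mu_t(A)-c_t\}\quad\text{for all }A.\tag{4.2}$$

### 4.2 From a rule to a measure

Assume (a) or (b), and fix $t$. Write $\sigma(A)=\operatorname{sign}\{\underline P(A)-t\}$, and call $A$ *neutral* if $\sigma(A)=0$.

Call $W\subset B$ a *pivot* of $B$ if, along some chain of $B$ through $W$, the value $\underline P_\bullet(\cdot\mid B)$ is at most $t$ before $W$ and at least $t$ after $W$. By monotonicity, every chain contains a pivot, and any subset of $B$ with posterior lower probability $t$ is a pivot. The pivot of a null set is $\emptyset$.

**Lemma 4.3** (*Pivots*).

*(i) If the rule is settled on a partition, any union of one pivot from each cell is neutral.*

*(ii) For $E\subset B$, the sign $s_B(E)=\sigma(E\cup W)$ is the same for all pivots $W$ of $B^c$. It vanishes exactly when $E$ is a pivot of $B$. Otherwise it is the sign of $\underline P_\bullet(E\mid B)-t$.*

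*(iii) A pivot of a non-null event is non-null.*

*(iv) Under (a), the union of pivots of two disjoint events is a pivot of their union.*

*Proof.* (i) Enlarge each pivot slightly along its chain, leaving it alone if it is the whole cell. All posterior values are then at least $t$, so the union has lower probability at least $t$. By continuity of $\underline P$, so does the original union. Shrinking the pivots gives the reverse inequality.

(ii) Take a pivot $W'$ on a chain of $B$ through $E$. By (i), $W'\cup W$ is neutral. By strict monotonicity, $\sigma(E\cup W)$ is positive, zero or negative according as $E$ comes after, equals or precedes $W'$. This does not involve $W$. The remaining claims follow from (i) and the fact that posterior value $t$ makes $E$ a pivot.

(iii) If $\emptyset$ were a pivot, every non-null $E\subset B$ would have $s_B(E)>0$, and hence posterior lower probability above $t$. This is impossible for more than $1/t$ disjoint sets.

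(iv) Add a pivot of the remaining cell, and apply (i) and (ii). ∎

Fix a neutral $A$, and put $\tau(D)=\sigma(A\triangle D)$.

**Lemma 4.4** (*Small exchanges do not interact*). *There is $\delta>0$ with the following property. If $D,D'$ are disjoint, each has $\lambda$-measure below $\delta$, and $\tau(D)=0$, then $\tau(D\cup D')=\tau(D')$.*

*Proof.* It suffices to find $B\supset D$, disjoint from $D'$, such that $A\cap B$ is a pivot of $B$. Indeed, Lemma 4.3(ii) then shows that $A\setminus B$ is a pivot of $B^c$, and next that $(A\cap B)\triangle D$ is a pivot of $B$. Both $\tau(D')$ and $\tau(D\cup D')$ therefore equal $s_{B^c}((A\setminus B)\triangle D')$.

To find $B$, move continuously from $(A\cup D)\setminus D'$ to $(A^c\cup D)\setminus D'$, first adding and then removing points. Keep $D$ inside and $D'$ outside throughout. For small $\delta$, the path consists of non-null events, starts near $A$ and ends near $A^c$.

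Under (b), $\underline P_\bullet(A\mid B)$ moves continuously from near 1 to near 0. It equals $t$ somewhere, as required.

Under (a), Lemma 4.3(ii) and (iii) give $s_A(A)>0>s_{A^c}(\emptyset)$. So it is enough to show that the sets where $B\mapsto s_B(A\cap B)$ is positive, and where it is negative, are open.

Let $B_n\to B$. After passing to a subsequence, the sets $N_n=\bigcup_{k\ge n}(B_k\triangle B)$ decrease to a null set. By Lemma 4.3(iv), we can choose increasing pivots $W_n$ of $B^c\setminus N_n$. Let $W=\bigcup_n W_n$. Adding to $W_n$ a pivot of $B^c\cap N_n$ gives pivots of $B^c$ converging to $W$. So $W$ is a pivot of $B^c$, by Lemma 4.3(ii) and continuity of $\underline P$.

Adding instead a pivot of $B_n^c\cap N_n$ gives pivots $W_n'$ of $B_n^c$ converging to $W$. Thus $(A\cap B_n)\cup W'_n\to(A\cap B)\cup W$. If $s_B(A\cap B)\neq0$, it follows that $s_{B_n}(A\cap B_n)$ eventually has the same sign. ∎

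We use the following theorem of Villegas (1964). Let $\preceq$ be a complete transitive ordering of a $\sigma$-algebra, with $\emptyset$ minimal and strictly below the whole space. Suppose that:

- $F\preceq F'$ if and only if $F\cup G\preceq F'\cup G$, whenever $G$ is disjoint from both;
- $F_n\uparrow F$ and $F_n\preceq F'$ for all $n$ imply $F\preceq F'$;
- every $F\succ\emptyset$ has a subset strictly between $\emptyset$ and $F$.

Then $\preceq$ is represented by a countably additive probability. The idea of measuring sets by balancing them against others appears in Bolker (1966).

**Lemma 4.5** (*Local flatness*). *There is a probability $\mu$ equivalent to $\lambda$ such that $\sigma(A')=\operatorname{sign}\{\mu(A')-\mu(A)\}$ for all $A'$ near $A$.*

*Proof.* Letters $E$ denote subsets of $A$, and letters $F$ denote subsets of $A^c$. Call $E$ and $F$ *partners*, written $E\sim F$, if $\tau(E\cup F)=0$. Call a set *small* if its $\lambda$-measure is below $\delta/2$.

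Continuity and strict monotonicity of $\underline P$ give two facts. For any $E$ and $F$, one of them has a partner inside the other. If $E\sim F$, each subset of one has exactly one partner on any chain of the other. Lemma 4.4 says that disjoint pairs of small partners can be added and cancelled.

*Step 1: for small sets, $E\sim F$, $E'\sim F$ and $E\sim F'$ imply $E'\sim F'$.* If the four sets are disjoint, add the last two relations and cancel the first.

In general, remove $E\cap E'$ from both $E$ and $E'$, and remove a partner of it from each of $F$ and $F'$. The three hypotheses persist by cancellation. The conclusion for the reduced sets implies the original one by addition. Treating the intersection of the reduced $F,F'$ in the same way leaves the disjoint case.

*Step 2: a unit of measurement.* Fix small non-null partners $E_0\sim F_0$ and a chain of $E_0$. For $F\subset F_0$, let $r(F)$ be the position of its partner on that chain. The function $r$ is continuous and strictly increasing.

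Suppose $r(F)=r(F')$, and $G\subset F_0$ is disjoint from both. Split the chain partner of $F\cup G$ into a partner of $F$ and a partner of $G$. By Step 1, the first piece is also a partner of $F'$. Hence $r(F\cup G)=r(F'\cup G)$. If instead $r(F)<r(F')$, shrink $F'$ until equality holds, to obtain $r(F\cup G)<r(F'\cup G)$.

Villegas' theorem now gives a probability $m$ on $F_0$ that orders sets as $r$ does. It is equivalent to $\lambda$ on $F_0$.

*Step 3: extension.* If a small $E$ has a partner $F\subset F_0$, set $\mu(E)=m(F)$. This is well defined by Step 1 and additive by cancellation. For any non-null $F\subset F_0$, every $E$ of sufficiently small measure has a partner inside $F$. So $\mu(E)$ is defined for all such $E$ and tends to zero with $\lambda(E)$. Cutting $A$ into finitely many such pieces extends $\mu$ to a finite measure on $A$, equivalent to $\lambda$.

Define $\mu$ on $A^c$ in the same way, using partners inside $E_0$ and their $\mu$-values. By Step 1, sufficiently small partners have equal $\mu$-measure. Since one of $E,F$ has a partner inside the other,
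$$\tau(E\cup F)=\operatorname{sign}\{\mu(F)-\mu(E)\}$$
for all sufficiently small $E,F$. Normalize $\mu$. ∎

### 4.3 From local to global

*Proof of Theorem 4.2.* The neutral events form a path-connected set. To pass from $A$ to $A'$, remove $A\setminus A'$ along a chain. At each stage, restore neutrality by adding the unique suitable member of a fixed chain of $A'\setminus A$. Continuity and strict monotonicity make this member vary continuously.

By Lemma 2.1, the probability in Lemma 4.5 is unique, and is locally constant as the neutral event varies. Hence it is a single probability $\mu_t$. The value $\mu_t(A)$ is also locally constant on neutral events, so it equals a constant $c_t$. Every event contains, or is contained in, a neutral one. Strict monotonicity of $\underline P$ and $\mu_t$ now gives (4.2). ∎

*Proof of Theorem 4.1.* Suppose (4.1) holds. If (2.1) failed, some $t\in(0,1)$ would strictly separate $\underline P(A)$ from all the posterior values. Summing the corresponding inequalities over the cells would contradict (4.1) for $B=\Omega$.

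Conversely, assume (a). For a pivot $W$ of $B$, put $V_t(B)=\mu_t(W)$. By Lemma 4.3(i) and (4.2), this does not depend on $W$, and $V_t(B)+V_t(B^c)=c_t$. By Lemma 4.3(iv), $V_t$ is additive. Since $0\le V_t\le\mu_t$, it is a measure, and
$$s_B(E)=\operatorname{sign}\{\mu_t(E)-V_t(B)\}.\tag{4.3}$$

We claim that, for $E\subset B$,
$$\underline P_\bullet(E\mid B)<t\iff\mu_t(E)<V_t(B).\tag{4.4}$$
The implication from right to left is Lemma 4.3(ii). For the other, take a posterior $R$ with $R(E)<t$. Cut the non-null set $B\setminus E$ into many non-null pieces. One piece $G$ has $R(E\cup G)<t$. Then $s_B(E\cup G)\le0$, so $\mu_t(E)<\mu_t(E\cup G)\le V_t(B)$.

Next cut $B$ into $N$ pieces of equal $\mu_t$-measure, and fix any posterior $R$. For $k<tN$, the $k$ pieces of least $R$-probability have total probability below $t$. By (4.4), $(k/N)\mu_t(B)<V_t(B)$. Hence $V_t\ge t\mu_t$.

Finally set $U_t=V_t/t$ and $L_t=(\mu_t-V_t)/(1-t)$. Then $0\le L_t\le\mu_t\le U_t$, and (4.4) is equivalent to (4.1). ∎

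The summation argument applies equally to partitions of any non-null event. On a regular model, a rule that is settled at the first update therefore satisfies (2.1) at every later refinement of the evidence.

## 5. Behavior of settled models: some consequences

### 5.1 One precise probability makes all probabilities precise

Imprecise models often arise because one margin is known and the rest is not. The next result excludes settled updating for every regular model of that kind. Marinacci (2002) proved a similar collapse for probabilistically sophisticated multiple-prior preferences. That corresponds to the case in which all the $\mu_t$ coincide.

**Theorem 5.1.** *Suppose a regular model satisfies (a) or (b) of Theorem 4.2. If $I(H)=\{p\}$ for some event $H$ and some $0<p<1$, then the model is precise.*

*Proof.* We may assume $p\le q=1-p$. Put $K=H^c$, and rescale $\mu_p$ to a measure $m$ with $m(H)=p$. Then $\underline P(A)=p$ if and only if $m(A)=p$.

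Let $P\in\Pi$ and $F\subset K$ with $m(F)\le p$. Lyapunov's theorem gives $G\subset H$ with $P(G)=m(G)=m(F)$. The event $(H\setminus G)\cup F$ has lower probability $p$, so $P(F)\ge m(F)$. Thus every $P\in\Pi$ dominates $m$ on $K$.

Call $s\in(0,q]$ *good* if $\underline P(E)=m(E)$ for all $E\subset K$ with $\underline P(E)\le s$. For this it suffices that $m(A)\ge s$ whenever $A\subset K$ and $\underline P(A)=s$. Indeed, extend $E$ to such an $A$, and note that
$$s\ge\underline P(E)+\underline P(A\setminus E)\ge m(E)+m(A\setminus E)\ge s.$$
In particular $p$ is good. By continuity there is a largest good level $s$.

Suppose $s<q$, and choose $t$ with $s<t<\min(q,s+p)$. For $E\subset K$ we have $\underline P(E\cup H)=\underline P(E)+p$. Since $0<t-p<s$, this equals $t$ exactly when $m(E)=t-p$. By Lemma 2.1, we can rescale $(\mu_t,c_t)$ so that $\mu_t=m$ on $K$. Writing $a=\mu_t(H)$, we get $c_t=t-p+a$.

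Take $E\subset K$ with $\underline P(E)=m(E)=s$, and put $b=s+p-t>0$. By (4.2), $s<c_t$, so the fraction $(c_t-s)/a=1-b/a$ lies in $(0,1)$. For any $P\in\Pi$, choose $G\subset H$ carrying this fraction of both $\mu_t$ and $P$. Then
$$t=\underline P(E\cup G)\le P(E)+p(1-b/a).$$
Taking the infimum over $P$ gives $a\ge p$. Hence $c_t\ge t$ and $t$ is good, a contradiction.

So $q$ is good, $m(K)=q$, and every $P\in\Pi$ equals $m$ on $K$. Given $G\subset H$, choose $F\subset K$ with $m(F)=m(G)$. The exchange used at the start gives $P(G)\le P(F)=m(G)$. Since $P(H)=m(H)$, we conclude that $P=m$. ∎

### 5.2 Dempster's rule and the Geometric rule each settle one family

**Theorem 5.2.** *Let the model be regular, with $\underline P$ a Choquet capacity of order 2. The Geometric rule is settled if and only if $\underline P=P^\kappa$ for some probability $P$ and some $\kappa\ge1$. Dempster's rule is settled if and only if $\overline P=P^\alpha$ for some probability $P$ and some $0<\alpha\le1$.*

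*Proof.* In these families the posteriors are $P(A\mid B)^\kappa$ and $P(A\mid B)^\alpha$ respectively, so the rules are settled.

Suppose the Geometric rule is settled. At level $t$, the pivots of $B$ are the sets $E\subset B$ with $\underline P(E)=t\underline P(B)$. Let $s<t$ and $\underline P(B)=s/t$. By (4.2), (4.3) and Lemma 2.1, $\mu_s$ and $\mu_t$ are proportional on $B$. Every sufficiently small event lies in such a $B$, so $\mu_s=\mu_t$.

Call the common probability $P$. Then $\underline P=g\circ P$ for an increasing homeomorphism $g$ of $[0,1]$, and
$$V_t(B)=g^{-1}\big(t\,g(P(B))\big).$$
This is additive in $B$, so it equals $g^{-1}(t)P(B)$. Therefore $g(xy)=g(x)g(y)$, and $g(x)=x^\kappa$. The inequality $\underline P(A)+\underline P(A^c)\le1$ gives $\kappa\ge1$.

For Dempster's rule, take complements. The contours of $\overline P$ are flat by (4.2), and the complements of pivots within $B$ have additive mass $\mu_t(B)-V_t(B)$. The same argument gives $\overline P=P^\alpha$, and $\overline P(A)+\overline P(A^c)\ge1$ gives $\alpha\le1$. ∎

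### 5.3 Branching produces settled belief functions

**Example 3 cont.** Let $h(\omega,\cdot)$ be a probability generating function, measurable in $\omega$, with mean at most $\rho<1$. Given $B$, grow a tree from one individual. Each individual draws an independent label $\omega$ from $\lambda(\cdot\mid B)$, and has offspring according to $h(\omega,\cdot)$. The tree is almost surely finite. Let $\underline P_\bullet(A\mid B)$ be the probability that all its labels lie in $A$.

This is a belief function, and it is the lower envelope of the laws of labels selected from the tree. The prior, obtained at $B=\Omega$, is regular because
$$(1-\rho)\lambda(A)\le\underline P(A)\le\overline P(A)\le\lambda(A)/(1-\rho).$$
Conditioning on the root shows that $\underline P_\bullet(A\mid B)$ is the fixed point of the $\rho$-contraction
$$z\mapsto\int_Ah(\omega,z)\,\lambda(d\omega\mid B).$$
The rule is therefore continuous. It satisfies (4.1) with
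$$U_t=\lambda,\qquad dL_t=\frac{h(\omega,t)-t}{1-t}\,d\lambda,$$
so it is settled.

If nobody has more than one child, $L_t$ does not depend on $t$, and we recover density ratio classes. If $h$ does not depend on $\omega$, we obtain a fixed transformation of Bayesian probabilities. In general both dependences are present. These examples also show that the fair coin in Theorem 3.2 cannot simply be omitted.

## 6. What is left to judgment?

### 6.1 Bayes' rule in disguise

Let $l_t,u_t$ be the densities of $L_t,U_t$ with respect to $\lambda$. Then (4.1) says that $\underline P_\bullet(A\mid B)\ge t$ exactly when
$$E_\lambda\big[(1-t)\,l_t1_A-t\,u_t1_{A^c}\;\big|\;B\big]\ge0.$$
A settled analyst with a regular model is thus solving a fixed estimating equation under one precise prior, conditioned in the ordinary way. Her imprecision lies in the equation, which the evidence never changes.

Theorem 4.2 also gives a test that needs no rule at all. Suppose $1_{A_1}+1_{A_2}=1_{A_3}+1_{A_4}$, yet both $A_1$ and $A_2$ have greater lower probability than both $A_3$ and $A_4$. This reversal under regrouping, reminiscent of Simpson's paradox, contradicts (4.2). Four such events certify that a regular model has no settled rule.

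### 6.2 Which questions will be asked?

Our theorems concern rules prepared to condition on every non-null event. They do not say that a particular partition, fixed by design, must cause trouble. Restricting the possible questions therefore remains a way out where changing the rule is not.

Three problems are left open. Theorem 4.1 describes every settled pair on a regular model, but does not list the families $(L_t,U_t)$ that yield coherent posteriors. Without a fair coin, we have not classified the models on which a continuous rule avoids only the three named phenomena. Finally, our arguments use atomlessness throughout. How large must a finite model be before every rule that responds gently to small changes in the evidence becomes unsettled?
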